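# Bayesian Orthogonal Polynomial Models for Conditional Densities Adapt to Jumps across Smooth Covariate Boundaries

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the model in which a conditional density is the normalized square of a Legendre or Chebyshev series, with independent normal coefficients and a random number of terms. Existing contraction rates for this model assume global smoothness. We show that the rates are unchanged when the density jumps across finitely many unknown, sufficiently smooth hypersurfaces in the covariate space. We require a bounded covariate density and pieces with bounded square roots of smoothness $\beta>0$, which may vanish. With $d$ covariates, equal prior variances give the Hellinger rate $(\log n/n)^{\beta/(2\beta+d+1)}$. Suitably tapered variances give the minimax rate $n^{-\beta/(2\beta+d+1)}$. Neither prior depends on the sample size, the smoothness or the jumps. For Legendre series and regular hypersurfaces, it is enough that the hypersurfaces have smoothness above $2\beta$. This threshold cannot be lowered when $d\ge2$ and all coordinates share a common degree.

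**JEL Classification:** C11, C13, C14

**Keywords:** Bayesian nonparametrics, conditional densities, discontinuities, rational approximation

## 1 Introduction

The distribution of an economic outcome often changes abruptly with the covariates. Eligibility rules, tax brackets and administrative borders divide the covariate space into regimes, and the researcher does not always know where the dividing lines are. Global polynomials look like a poor tool for such data, since they approximate a step very slowly. We show that this difficulty does not affect the asymptotic rate of a natural Bayesian polynomial model.

The model is that of Norets and Petterson (2024), which is related to the seminonparametric densities of Gallant and Tauchen (1989). A polynomial $p$ in the response $y$ and in $d$ covariates $x$ defines the conditional density $p(y,x)^2/\int p(\cdot,x)^2$. Building on Shen and Ghosal (2015), Norets and Petterson (2024, Theorem 2) give the rate $(\log n/n)^{\beta/(2\beta+d+1)}$. (Their displayed exponent has a misprint, and we quote the rate that their conditions lead to.) They assume a positive $\beta$-Hölder density, uniform covariates and polynomials bounded away from zero.

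The closest result to ours is in Norets and Petterson (2026). They remove the logarithm for positive densities of Sobolev smoothness $\beta>d+1$ in the Legendre case and $\beta>(d+1)/2$ in the Chebyshev case. Their prior depends on $n$, is conditioned on a Sobolev ellipsoid, and keeps the denominator above one. For bounded nonnegative square roots they obtain adaptation up to a logarithm. Luo and Luo (2026) treat univariate densities of known smoothness. Shen and Ghosal (2016) and Norets and Pati (2017) obtain adaptive rates up to logarithms with splines and normal mixtures.

These rates are governed by global smoothness. A step has smoothness $1/2$ in terms of its polynomial coefficients, however regular the function is on either side. With one covariate and a square root that is twice continuously differentiable on each side of a threshold, the usual formula thus gives $n^{-1/6}$. We obtain $n^{-1/3}$, which is the minimax rate when there is no threshold.

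More generally, our main theorem allows any fixed number of regimes, separated by unknown and sufficiently smooth hypersurfaces. The rate depends only on the smoothness within the regimes. With equal prior variances we recover the rate of Norets and Petterson (2024), including its power of the logarithm. With tapered variances there is no logarithm. The case of a single regime already contains the Legendre and Chebyshev classes of Norets and Petterson described above.

The reason is that the model is a *rational* function of $x$. Newman (1964) showed that rational functions resolve a kink or a step far faster than polynomials. His construction has been used to emulate neural networks (Telgarsky 2017), and it has been connected to normalized squared amplitudes in quantum computation (Mahadev and de Wolf 2015). It needs an extremely small denominator near the jump, so we cannot assume that the denominator is bounded below. Our work consists in showing that a normal prior gives enough mass to such nearly degenerate polynomials, and that allowing them costs no logarithm in the entropy bound.

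Other approaches to discontinuities use models designed for local adaptation. Cohen and Le Pennec (2011) and Sart (2017) select partitions for conditional densities. Piecewise smooth regression has been treated with neural networks (Imaizumi and Fukumizu 2019) and with partition and tree priors (Ročková and Rousseau 2021; Jeong and Ročková 2023). Li and Ghosal (2017) put a prior on an image boundary. Our priors have no partition or boundary parameter. The result may also be contrasted with Agapiou and Wang (2024), who show that Gaussian priors are suboptimal over spatially inhomogeneous Besov classes under direct observation.

Section 2 states and proves the contraction result. Section 3 examines its sharpness, and Section 4 concludes. Five auxiliary lemmas are proved in the Appendix.

## 2 Theoretical Results

### 2.1 Notation

The response lies in $[-1,1]$ and the covariates lie in $\mathcal X=[-1,1]^d$, $d\ge1$. We write $z=(z_0,\dots,z_d)=(y,x)$. Let $\mu$ be either the uniform or the arcsine probability measure on $[-1,1]$, and let $\mu_x=\mu^{\otimes d}$. The orthonormal polynomials $P_k$ of $\mu$ are the Legendre or the Chebyshev polynomials, and in both cases $|P_k|\le\sqrt{2k+1}$. For a multi-index $j$ put $P_j(z)=\prod_lP_{j_l}(z_l)$.

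The norms of $L^2(\mu)$ and $L^2(\mu\otimes\mu_x)$ are $\|\cdot\|_\mu$ and $\|\cdot\|_2$, and $|\cdot|$ is the Euclidean norm. The Kullback–Leibler divergence is $\mathrm{KL}$.

Conditional densities are taken with respect to $\mu$. The sample $(Y^n,X^n)$ is i.i.d., with covariate distribution $G$ and conditional density $f_0$. Its law and expectation are $\mathbb P_0$ and $\mathbb E_0$. We use the distance

$$d_h^2(f_1,f_2)=\int\big\|\sqrt{f_1(\cdot|x)}-\sqrt{f_2(\cdot|x)}\big\|_\mu^2\,dG(x).$$

The largest number of points of a set $\mathcal B$ at mutual $d_h$-distance at least $r$ is $\mathrm{Pack}(r,\mathcal B)$.

For $\gamma=(\gamma_1,\dots,\gamma_d)$, a function on $\mathcal X$ belongs to $\mathcal C^\gamma(\Lambda)$ if the following holds in each variable $x_l$, with the others fixed. Its derivatives up to order $k_l=\lceil\gamma_l\rceil-1$ are bounded by $\Lambda$, and the last one is Hölder with exponent $\gamma_l-k_l$ and constant $\Lambda$. By Jackson's theorem (Timan 1963, Chapter 5), such a function is uniformly within $C\Lambda\sum_lm_l^{-\gamma_l}$ of a polynomial of degree less than $m_l$ in each $x_l$.

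The constants $c,C$ and those implicit in $\lesssim$ and $\asymp$ depend only on the fixed parameters of Sections 2.2 and 2.3. So does the meaning of "large $n$".

### 2.2 Assumptions on DGP

Fix an integer $R\ge0$, positive numbers $\beta_0,\dots,\beta_d$ and $\gamma_1,\dots,\gamma_d$, an exponent $\kappa\in(0,1]$ and a bound $\Lambda\ge2$.

**(D1) Covariates.** $G$ has a density with respect to $\mu_x$ that is bounded by $\Lambda$.

**(D2) Boundaries.** There are functions $\phi_1,\dots,\phi_R\in\mathcal C^\gamma(\Lambda)$, with $|\phi_i|\le1/2$, such that

$$\mu_x(|\phi_i|\le t)\le\Lambda t^\kappa\qquad\text{for all }t>0.$$

The regime of $x$ is $s(x)=(\operatorname{sign}\phi_i(x))_{i\le R}\in\{-1,1\}^R$, which is defined almost everywhere.

**(D3) Pieces.** For each $s\in\{-1,1\}^R$ there is a function $u_s$ on $[-1,1]^{d+1}$ with $|u_s|\le\Lambda$ and

$$\sum_{j:\,j_l\ge k}\langle u_s,P_j\rangle^2\le\Lambda^2k^{-2\beta_l}\qquad(k\ge1,\ l=0,\dots,d).$$

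With $u(y,x)=u_{s(x)}(y,x)$, we have, for almost every $x$,

$$\|u(\cdot,x)\|_\mu\ge1,\qquad f_0(y|x)=\frac{u(y,x)^2}{\|u(\cdot,x)\|_\mu^2}.$$

The pieces need not agree on the boundaries, and they may vanish or change sign. When $R=0$ there is one piece. The coefficient condition holds on Sobolev ellipsoids. It also holds on Hölder balls, by the univariate Jackson theorem applied in the variable $z_l$.

In the Legendre case, a continuously differentiable $\phi_i$ whose gradient does not vanish on its zero set satisfies the measure bound in (D2) with $\kappa=1$. We call such a boundary *regular*. For either basis, every nonzero polynomial satisfies (D2) after rescaling, with some $\kappa>0$ and with $\gamma$ as large as we like (Carbery and Wright 2001). Thresholds in unknown linear indices, polyhedra and ellipsoids are therefore covered.

### 2.3 Assumptions on the prior

For $m=(m_0,\dots,m_d)\in\mathbb N^{d+1}$ put

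$$K=m_0,\qquad N=m_1\cdots m_d,\qquad J=KN.$$

Let $\psi(y)=(P_0(y),\dots,P_{K-1}(y))^\top$. Let $v(x)\in\mathbb R^N$ collect the products $\prod_{l\ge1}P_{j_l}(x_l)$ with $j_l<m_l$. Then $1\le|\psi|\le K$ and $1\le|v|\le N$. A coefficient matrix $A\in\mathbb R^{K\times N}$ defines

$$f_A(y|x)=\frac{(\psi(y)^\top Av(x))^2}{|Av(x)|^2},$$

with $f_A(\cdot|x)=1$ when $Av(x)=0$.

Given $m$, the prior $\Pi_m$ makes the entries of $A$ independent. Those in row $k=0,\dots,K-1$ are centered normal with variance $\sigma_k^2$. We consider two choices.

- *Equal variances:* $\sigma_k=1$.
- *Tapered variances:* $\sigma_k=\exp\{\log^2(K/(k+1))\}$.

A common scale factor would have no effect on $f_A$. In both cases $\sigma_k\ge1$ and $\sum_k\log\sigma_k\le K\int_0^1\log^2t\,dt=2K$. We write $\|A\|_\sigma^2=\sum_{k,j}A_{kj}^2/\sigma_k^2$.

Fix $H>0$ and let $\Gamma(m)=J+N\log N$. We also consider two priors on $m$.

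- *Common degree:* $m_0=\dots=m_d$ and $\Pi(m)\propto e^{-HJ}$.
- *Free degrees:* $\Pi(m)\propto e^{-H\Gamma(m)}$ on $\mathbb N^{d+1}$.

With a common degree, $\Gamma\le(d+1)J$. Hence both priors satisfy $\Pi(\Gamma>t)\le Ce^{-ct}$, and $\Pi(m)\ge ce^{-H\Gamma(m)}$ on their support.

Equal variances with a common degree give the tensor-product model of Norets and Petterson (2024), with their normal and exponential priors. We place no lower bound on the polynomial or on the denominator.

### 2.4 Results

We begin with sufficient conditions for contraction. They are a standard variant of those in Ghosal, Ghosh, and van der Vaart (2000).

**Theorem 1.** *Let $n\epsilon^2\ge1$. Suppose that a set $\mathcal F_n$ of parameters $(m,A)$ and constants $c_1,c_2,\delta_n$ satisfy*

$$\log\mathrm{Pack}\big(r/2,\ \mathcal F_n\cap\{r<d_h(f_A,f_0)\le2r\}\big)\le c_1n\epsilon^2\quad\text{for all }r\ge\epsilon,\tag{1}$$

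$$\Pi(\mathcal F_n^c)\le e^{-(c_2+1)n\epsilon^2},\tag{2}$$

$$\mathbb P_0\Big(\int\prod_{i=1}^n\frac{f_A}{f_0}(Y_i|X_i)\,d\Pi<e^{-c_2n\epsilon^2}\Big)\le\delta_n.\tag{3}$$

*Then, for some $M$ depending only on $c_1$ and $c_2$,*

$$\mathbb E_0\Pi\big(\mathcal F_n^c\cup\{d_h(f_A,f_0)>M\epsilon\}\,\big|\,Y^n,X^n\big)\le\delta_n+3e^{-n\epsilon^2}.$$

*Proof.* The distance $d_h$ is the Hellinger distance between joint laws. So if $d_h(f_1,f_0)>r$, there is a test of $f_0$ against $\{f:d_h(f,f_1)<r/2\}$ with both errors at most $e^{-cnr^2}$, where $c$ is universal (Ghosal and van der Vaart 2017, Appendix D).

Take the maximum of these tests over maximal packings of the sets in (1), with $r=2^iM\epsilon$, $i\ge0$. For large $M$ its type I error is at most $e^{-n\epsilon^2}$. Its type II error on $\mathcal F_n\cap\{d_h>M\epsilon\}$ is at most $e^{-(c_2+1)n\epsilon^2}$. Outside the event in (3), the posterior denominator is at least $e^{-c_2n\epsilon^2}$. Fubini's theorem applied to the numerator, together with (2), gives the bound. □

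Our main result is the following. Define $\alpha$ by $1/\alpha=\sum_{l=0}^d1/\beta_l$.

**Theorem 2.** *Assume (D1)–(D3) and, if $R\ge1$,*

$$\kappa\gamma_l>2\beta_l\qquad(l=1,\dots,d).\tag{4}$$

*Use the prior with free degrees, or either prior on $m$ if $\beta_0=\dots=\beta_d$. Let*

$$\epsilon_n=\begin{cases}n^{-\alpha/(2\alpha+1)}&\text{with tapered variances},\\ (\log n/n)^{\alpha/(2\alpha+1)}&\text{with equal variances}.\end{cases}$$

*There are $M,c,n_0$, common to all $(f_0,G)$ satisfying the assumptions, such that for $n\ge n_0$*

$$\mathbb E_0\Pi\big(d_h(f_A,f_0)>M\epsilon_n\ \text{ or }\ J>Mn\epsilon_n^2\,\big|\,Y^n,X^n\big)\le\exp\{-cn\epsilon_n^2/\log^3n\}.$$

*The posterior mean $\bar f_n$ of $f_A$ satisfies $\mathbb E_0d_h^2(\bar f_n,f_0)\lesssim\epsilon_n^2$.*

When all $\beta_l$ equal $\beta$, the exponent is $\beta/(2\beta+d+1)$. For polynomial boundaries, (4) places no restriction on the $\beta_l$.

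The last assertion follows from the first, because $d_h^2$ is convex and at most 2. For the first we verify the conditions of Theorem 1. Conditions (1) and (2) are obtained for any given $c_2$, and they use no smoothness of $f_0$. The jumps enter only in (3). From now on $\epsilon=\epsilon_n$ and $n$ is large.

We first relate Hellinger distance to prior mass. For $B\in\mathbb R^{K\times N}$ and a positive semidefinite $N\times N$ matrix $T$, let $Q_{B,T}$ be the law of $B+Z(I+T)^{-1/2}$, where $Z$ has independent standard normal entries. The formula for the divergence between normal laws, with $\sigma_k\ge1$ and $\sum_k\log\sigma_k\le2K$, gives

$$\mathrm{KL}(Q_{B,T},\Pi_m)\le\tfrac12\|B\|_\sigma^2+2J+\tfrac K2\log\det(I+T).\tag{5}$$

Put

$$r_A=d_h(f_A,f_0),\qquad T_A=\int\frac{vv^\top}{|Av|^2}\,dG,\qquad\mathcal D(A)=\det(I+Jr_A^{-2}T_A),$$

with $\mathcal D(A)=\infty$ if $r_A=0$ or the integral diverges.

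**Proposition 1.** *If $\mathcal D(A)<\infty$, then*

$$-\log\Pi_m\big(A':d_h(f_{A'},f_A)\le r_A/10\big)\le\|A\|_\sigma^2+K\log\mathcal D(A)+CJ.$$

*Proof.* Orthonormality of $\psi$ and the inequality $\big|a'/|a'|-a/|a|\big|\le2|a'-a|/|a|$ give

$$d_h^2(f_{A'},f_A)\le4\int\frac{|(A'-A)v|^2}{|Av|^2}\,dG=4\operatorname{tr}\{(A'-A)T_A(A'-A)^\top\}.$$

The pointwise bound behind this is trivial where $A'v=0$.

Let $T=800Jr_A^{-2}T_A$ and $\mathcal E=\{A':\operatorname{tr}\{(A'-A)T(A'-A)^\top\}\le2J\}$. Then $\mathcal E$ lies in the ball under consideration. Under $Q_{A,T}$ the trace has mean $K\operatorname{tr}\{T(I+T)^{-1}\}\le J$, so $Q_{A,T}(\mathcal E)\ge1/2$. By data processing,

$$-\log\Pi_m(\mathcal E)\le2\,\mathrm{KL}(Q_{A,T},\Pi_m)+2\log2.$$

Now use (5) and $\det(I+T)\le800^N\mathcal D(A)$. □

The determinant is large when $f_A$ is close to $f_0$ and yet very sensitive to its coefficients. This combination is unlikely under the prior.

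**Proposition 2.** *If $K\ge16$, then for any $f_0$ and $G$,*

$$\int\mathcal D(A)^{K/16}\,1\{r_A^2\ge1/n\}\,d\Pi_m(A)\le(2n)^Ne^{CJ}.$$

*Proof.* Put $q=K/16$ and

$$h_A(x)=\big\|\sqrt{f_A(\cdot|x)}-\sqrt{f_0(\cdot|x)}\big\|_\mu,\qquad\Delta_A(x)=|Av(x)|\,h_A(x).$$

Since $\sigma_k\ge1$, we can write $A=A_1+Z$, with $Z$ standard normal and independent of $A_1$.

Fix $x_1,\dots,x_k$ such that the $v(x_i)$ are linearly independent. Let $\varsigma_i$ be the distance from $v(x_i)$ to the span of its predecessors. Given $A_1$ and $Zv(x_1),\dots,Zv(x_{i-1})$, the vector $Av(x_i)$ is normal with covariance $\varsigma_i^2I_K$. By Lemma A.1, the conditional mean of $\Delta_A(x_i)^{-2q}$ is at most $\{C/(K\varsigma_i^2)\}^q$. The product of the $\varsigma_i^2$ is the Gram determinant. Therefore

$$W_k=\det[v(x_i)^\top v(x_j)]_{i,j\le k}\prod_{i\le k}\Delta_A(x_i)^{-2}\qquad\text{satisfies}\qquad\mathbb EW_k^q\le(C/K)^{qk}.$$

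The case $k=1$ shows that, almost surely, $\Delta_A>0$ holds $G$-almost everywhere. It also shows that $T_A$ is almost surely finite, because $|Av|^{-2}\le2\Delta_A^{-2}$. For linearly dependent vectors $W_k=0$, so the moment bound holds for all tuples.

On $\{r_A^2\ge1/n\}$, the probability measure $d\nu_A=r_A^{-2}h_A^2\,dG$ satisfies $\nu_A\le2nG$, and $r_A^{-2}T_A=\int vv^\top\Delta_A^{-2}\,d\nu_A$. The Cauchy–Binet expansion and Jensen's inequality give

$$\mathcal D(A)=\sum_{k=0}^N\frac{J^k}{k!}\int W_k\,d\nu_A^{\otimes k}\le(2n)^{N/q}\sum_{k=0}^N\frac{J^k}{k!}\Big(\int W_k^q\,dG^{\otimes k}\Big)^{1/q}.$$

By Minkowski's inequality, the $L^q(\Pi_m)$ norm of the last sum is at most $\sum_k(CJ/K)^k/k!\le e^{CN}$. Raising to the power $q$ proves the claim. □

**Verification of (1) and (2).** Let $\mathcal F_n$ consist of the pairs $(m,A)$ with $\Gamma(m)\le B_1n\epsilon^2$ for which at least one of the following holds:

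$$K<16;\qquad r_A\le\epsilon;\qquad\max\{\|A\|_\sigma^2,\ K\log\mathcal D(A)\}\le B_2n\epsilon^2.$$

Since $n\epsilon^2$ exceeds a power of $n$, the bound $N\log N\le B_1n\epsilon^2$ implies $N\log n\lesssim n\epsilon^2$. To see this, consider separately $N\le\sqrt{n\epsilon^2}$ and $N>\sqrt{n\epsilon^2}$.

Under $\Pi_m$, $\|A\|_\sigma^2$ is $\chi^2_J$. By Markov's inequality and Proposition 2, for each $m$ with $\Gamma(m)\le B_1n\epsilon^2$,

$$\Pi_m(\mathcal F_n^c)\le2^{J/2}e^{-B_2n\epsilon^2/4}+(2n)^Ne^{CJ-B_2n\epsilon^2/16}.$$

Choosing first $B_1$ and then $B_2$ large gives (2).

For (1), we first count the points with $K\ge16$. We pass from small-ball probabilities to entropy, as in Kuelbs and Li (1993). If $r\ge\epsilon$ and $r<r_A\le2r$, Proposition 1 shows that the ball of radius $r/5$ about $f_A$ has $\Pi$-probability at least $e^{-Cn\epsilon^2}$. Such balls about $r/2$-separated points are disjoint. Hence there are at most $e^{Cn\epsilon^2}$ of these points.

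Now fix $m$ with $K<16$. The functions $\sqrt{f_A}$ are bounded by 16. For fixed $(y,x,t)$, whether $t<\sqrt{f_A(y|x)}$ is decided by the signs of two quadratic polynomials in $A$. Their subgraphs therefore have VC dimension $O(J)$ (Goldberg and Jerrum 1995). Their $L^2$ entropy at any radius of at least $\epsilon/4$ is then $O(J\log n)$ (van der Vaart and Wellner 1996, Theorem 2.6.7). Here $J\log n\le16N\log n\lesssim n\epsilon^2$. There are only polynomially many values of $m$ in $\mathcal F_n$, so (1) follows.

We turn to (3). For the rest of this section take

$$\bar m_l=\lceil\epsilon^{-1/\beta_l}\rceil,\qquad m=3\bar m,\qquad L=\lceil\kappa^{-1}\log_2n\rceil.$$

This $m$ is in the support of the prior, and $\Gamma(m)\asymp J\asymp\epsilon^{-1/\alpha}$.

The next proposition is the central step. It constructs polynomial weights whose *ratios* select the regime. Their sum can be very small, but only on a thin set, and a thin set constrains only a small fraction of the coefficients.

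**Proposition 3.** *There are polynomials $w_s(x)$, $s\in\{-1,1\}^R$, of degree at most $\bar m_l$ in $x_l$, with $0\le w_s\le1$ and $w=\sum_sw_s\ge e^{-RL^3}$ on $\mathcal X$, such that*

$$\int\big(1-w_{s(x)}(x)/w(x)\big)^2\,d\mu_x\lesssim\epsilon^2/\log n,\tag{6}$$

$$\log\det(I+T)\lesssim N,\qquad\text{where }T=\int vv^\top w^{-2}\,dG.\tag{7}$$

*Proof.* If $R=0$, take $w=1$. Otherwise let $\tau=(\epsilon^2/\log n)^{1/\kappa}$, so that $\tau\ge2^{-L}$. By (4), we can fix $\eta\in(0,1)$ so small that

$$\bar m_l\ge n^{3\eta},\qquad\tau\le n^{-\eta},\qquad(\bar m_ln^{-2\eta})^{-\gamma_l}=o(\tau)\qquad(l=1,\dots,d).$$

Jackson's theorem gives polynomials $\tilde\phi_i$, of degree at most $\bar m_l/(Rn^{2\eta})$ in $x_l$, with $\|\tilde\phi_i-\phi_i\|_\infty\le\tau$. In particular $|\tilde\phi_i|\le1$. With the polynomial $\omega$ of Lemma A.2, define

$$w_s=\prod_{i=1}^R\omega(s_i\tilde\phi_i),\qquad\text{so that}\qquad w=\prod_{i=1}^R\{\omega(\tilde\phi_i)+\omega(-\tilde\phi_i)\}.$$

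The bounds on the degrees, on $w_s$ and on $w$ follow from that lemma.

If $\min_i|\phi_i(x)|>2\tau$, then $s_i(x)\tilde\phi_i(x)\ge2^{-L}$ for every $i$. Hence $w_{s(x)}/w\ge(1+9^{-L})^{-R}\ge1-R/n$. By (D2), the remaining points have $\mu_x$-measure at most $C\tau^\kappa$. This proves (6).

For (7), let $S=\{\min_i|\phi_i|\le2n^{-\eta}\}$ and $T_S=\int_Svv^\top d\mu_x\preceq I$. Outside $S$ every $|\tilde\phi_i|$ is at least $n^{-\eta}$, so $w\ge9^{-R}$ there. By (D1),

$$T\preceq\Lambda81^RI+\Lambda e^{2RL^3}T_S.$$

Apply Lemma A.3 with $a=\lceil n^\eta\rceil$, and put $\gamma_*=\min(1,\gamma_1,\dots,\gamma_d)$. The cells of that lemma have diameter $O(n^{-\eta})$. Those that meet $S$ therefore lie in $\{\min_i|\phi_i|\le Cn^{-\eta\gamma_*}\}$, a set of $\mu_x$-measure $O(n^{-\eta\gamma_*\kappa})$.

The fraction $\vartheta$ of cells that meet $S$ is the product arcsine measure of their union. The density of that measure with respect to $\mu_x$ is in $L^{3/2}(\mu_x)$. Hölder's inequality gives $\vartheta\lesssim n^{-\eta\gamma_*\kappa/3}$.

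By Lemma A.3, all but $10^d\vartheta N$ eigenvalues of $T_S$ are at most $CN^24^{-n^\eta}\le e^{-2RL^3}$. The others are at most one. Consequently

$$\log\det(I+T)\lesssim N+\vartheta NL^3\lesssim N.\qquad\square$$

Next we approximate the pieces. Since they may vanish, an $L^2$ bound alone does not control the Kullback–Leibler divergence. For $b>0$ let

$$\Phi(\rho,b)=\rho^2\{1+\log^+(|\rho|/b)\}.$$

This function increases in $|\rho|$ and satisfies $\Phi(2\rho,b)\le8\Phi(\rho,b)$. It is therefore subadditive in $\rho$ up to a constant. Let $u_s^{(i)}$ be the orthogonal projection of $u_s$ on the polynomials of degree less than $2^i\bar m_l$ in each $z_l$. Put $\rho_s=u_s-u_s^{(0)}$.

**Proposition 4.** *There is a polynomial $b\ge\epsilon$, of degree less than $2\bar m_l$ in each $z_l$, such that*

$$\|b\|_2\lesssim\epsilon,\qquad\int\Phi(\rho_s,b)\,d\mu\,d\mu_x\lesssim\epsilon^2\quad\text{for every }s.$$

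*Proof.* Let $\underline\beta=\min_l\beta_l$. By (D3), $\|u_s-u_s^{(i)}\|_2\lesssim2^{-i\underline\beta}\epsilon$. For $i\ge1$, Lemma A.4 gives polynomials $b_{s,i}\ge|u_s^{(i)}-u_s^{(i-1)}|$ of degrees less than $2\bar m_l$, with $\|b_{s,i}\|_2\lesssim2^{2(d+1)i}\epsilon$. Put $D=2^{2d+3}$ and

$$b=\epsilon+\sum_s\sum_{i\ge1}D^{-i}b_{s,i}.$$

The series converges in a finite-dimensional space, and $\|b\|_2\lesssim\epsilon$.

We have $|u_s^{(i)}-u_s^{(0)}|\le D^ib$ for all $i\ge0$. So on the set where $|\rho_s|>2D^ib$, we have $|\rho_s|\le2|u_s-u_s^{(i)}|$. It follows that

$$\int\Phi(\rho_s,b)\lesssim\|\rho_s\|_2^2+\sum_{i\ge0}\int\rho_s^2\,1\{|\rho_s|>2D^ib\}\lesssim\sum_{i\ge0}4^{-i\underline\beta}\epsilon^2\lesssim\epsilon^2.\qquad\square$$

**Verification of (3).** We use the variational lower bound for the marginal likelihood (see, for example, Zhang 2006). For $\zeta\in[0,1]$, let $B_\zeta\in\mathbb R^{K\times N}$ be the coefficient matrix of

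$$p_\zeta=\sum_sw_s\,(u_s^{(0)}+\zeta b),$$

whose degrees are less than $3\bar m_l$. Set $\lambda=\sqrt n$ for tapered variances and $\lambda=1$ for equal variances. In both cases

$$J\{1+\log(n/\lambda^2)\}\asymp n\epsilon^2.\tag{8}$$

With $T$ from (7), define

$$Q=\int_0^1Q_{\lambda B_\zeta,\ n\lambda^{-2}T}\,d\zeta.$$

*Step 1: the divergence of $Q$ from the prior.* Extend $\|\cdot\|_\sigma$ to a seminorm on functions by

$$\|g\|_\sigma^2=\sum_{k<K}\sigma_k^{-2}\int\Big(\int g(y,x)P_k(y)\,d\mu(y)\Big)^2d\mu_x(x).$$

Then $\|p_\zeta\|_\sigma=\|B_\zeta\|_\sigma$ and $\|g\|_\sigma\le\|g\|_2$. Because the variances depend only on the degree in $y$, multiplication by $w_s(x)$ does not increase this seminorm. Hence

$$\|B_\zeta\|_\sigma\le\sum_s\big(\|u_s\|_\sigma+\|\rho_s\|_2+\|b\|_2\big).$$

With equal variances the right side is $O(1)$. With tapered variances, $\sigma_k^{-2}\lesssim\{(k+1)/K\}^{4\beta_0}$. Grouping the values of $k+1$ in dyadic blocks and using (D3), we get

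$$\|u_s\|_\sigma^2\lesssim\sum_{i\ge0:\,2^i\le K}(2^i/K)^{4\beta_0}2^{-2i\beta_0}\lesssim K^{-2\beta_0}\le\epsilon^2.$$

Thus $\|\lambda B_\zeta\|_\sigma^2\lesssim n\epsilon^2$ in both cases. By (7), $\log\det(I+n\lambda^{-2}T)\le N\log(n/\lambda^2)+CN$. Convexity of the divergence, (5) and (8) now give

$$\mathrm{KL}(Q,\Pi_m)\lesssim n\epsilon^2.\tag{9}$$

*Step 2: the average log likelihood ratio.* For $A\sim Q$ put $t(y,x)=\psi(y)^\top Av(x)/(\lambda w(x))$. Dividing by a function of $x$ leaves the conditional density unchanged, so $f_A=t^2/\|t(\cdot,x)\|_\mu^2$. At each point,

$$t=u+\rho+\zeta b+\varsigma\xi,\qquad\rho=\sum_s\frac{w_s}{w}u_s^{(0)}-u.$$

Here $\zeta$ is uniform on $[0,1]$, $\xi$ is an independent standard normal variable, and

$$\varsigma^2=\frac{|\psi|^2\,v^\top(I+n\lambda^{-2}T)^{-1}v}{\lambda^2w^2}.$$

By the definition of $T$,

$$\int\varsigma^2\,d\mu\,dG=\lambda^{-2}K\operatorname{tr}\{T(I+n\lambda^{-2}T)^{-1}\}\le J/n\lesssim\epsilon^2.$$

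Moreover, $|\rho|\le\sum_s|\rho_s|+2\Lambda(1-w_{s(x)}/w)$. Since $b\ge\epsilon$, the value of $\Phi(\cdot,b)$ at the last term is at most $C(1-w_{s(x)}/w)^2\log n$. Proposition 4, (6) and (D1) therefore give $\int\Phi(\rho,b)\,d\mu\,dG\lesssim\epsilon^2$.

Let $\Psi(u,t)=u^2\log(u^2/t^2)-u^2+t^2\ge0$. At almost every $x$, the inequality $\log a\le a-1$ and the bound $\|u\|_\mu\ge1$ yield

$$\int f_0\log\frac{f_0}{f_A}\,d\mu=\frac{\int u^2\log(u^2/t^2)\,d\mu}{\|u\|_\mu^2}+\log\frac{\|t\|_\mu^2}{\|u\|_\mu^2}\le\int\Psi(u,t)\,d\mu.$$

Put $\ell(y,x)=\int\log(f_0/f_A)(y|x)\,dQ(A)$. By Lemma A.5,

$$\mathbb E_0\ell\lesssim\int\{\Phi(\rho,b)+b^2+\varsigma^2\}\,d\mu\,dG\lesssim\epsilon^2.\tag{10}$$

*Step 3: concentration.* The variable $t(y,x)$ has a density bounded by $1/b\le1/\epsilon$. Hence $\mathbb E_Q\log^+(1/|t|)\le\log(1/\epsilon)+2$. Also $f_0\le\Lambda^2$, and $\mathbb E_Q\|t(\cdot,x)\|_\mu^2\le(C+J)N^2e^{2RL^3}$. It follows that $\ell\le U$, where $U=CL^3\ge1$. Jensen's inequality gives $\mathbb E_0e^{-\ell}\le1$.

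Let $g(a)=e^a-1-a$. We claim that $g(a/U)\le3g(-a)/U$ for $a\le U$. For $a\le0$ this follows from convexity and $g(a)\le g(-a)$. For $0\le a\le U$ it follows from $g(a/U)\le a^2/U^2$ and $g(-a)\ge a^2/(2+a)$.

Since $\mathbb E_0g(-\ell)\le\mathbb E_0\ell$, we obtain $\mathbb E_0e^{\ell/U}\le1+4\mathbb E_0\ell/U$. By Markov's inequality,

$$\mathbb P_0\Big(\sum_i\ell(Y_i,X_i)>4n\mathbb E_0\ell+n\epsilon^2\Big)\le e^{-n\epsilon^2/U}.$$

Finally, Jensen's inequality gives

$$\log\int\prod_i\frac{f_A}{f_0}(Y_i|X_i)\,d\Pi\ge\log\Pi(m)-\mathrm{KL}(Q,\Pi_m)-\sum_i\ell(Y_i,X_i).$$

With (9) and (10), this proves (3) for some $c_2$, with $\delta_n=e^{-n\epsilon^2/U}$. Theorem 1 now applies. Since $J\le B_1n\epsilon^2$ on $\mathcal F_n$, Theorem 2 is proved. □

## 3 Sharpness

### 3.1 The rate

The rate $\epsilon=n^{-\alpha/(2\alpha+1)}$ is a minimax lower bound even without jumps and with $G=\mu_x$. See Norets and Petterson (2026) for the isotropic case. We recall the standard argument.

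Place $\asymp\epsilon^{-1/\alpha}$ disjoint boxes with sides $\asymp\epsilon^{1/\beta_l}$ in $[-1/2,1/2]^{d+1}$. On box $i$, let $\chi_i$ be a rescaled copy of a fixed smooth bump that is odd in $y$, divided by the Lebesgue density of $\mu$ at $y$. Then $\int\chi_i\,d\mu(y)=0$.

For small $c$, the functions $u=1+c\epsilon\sum_i\pm\chi_i$ satisfy (D3), and $\|u(\cdot,x)\|_\mu$ does not depend on the signs. Changing one sign changes $\sqrt{f_0}$ on one box only, by a squared distance of order $c^2\epsilon^{2+1/\alpha}=c^2/n$. Assouad's lemma (Tsybakov 2009, Section 2.7) bounds the minimax $d_h^2$-risk below by a multiple of $\epsilon^2$. The rate for tapered variances is thus optimal.

### 3.2 The smoothness of the boundaries

For priors with a common degree, the factor 2 in (4) cannot be reduced.

**Proposition 5.** *Let $d\ge2$, let $\mu$ and $G$ be uniform, and use a common degree with either choice of variances. Fix $\gamma>0$ and $\delta>0$. There are $\Lambda$ and densities $f_{0,n}$ that satisfy (D2) with $R=1$, $\kappa=1$, $\gamma_l=\gamma$, and (D3) for all $\beta_l$, such that*

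$$\mathbb E_{f_{0,n}}\Pi\Big(d_h(f_A,f_{0,n})\le n^{-\frac{\gamma/2}{\gamma+d+1}-\delta}\,\Big|\,Y^n,X^n\Big)\to0.$$

*Proof.* For an integer $k\ge1$ take

$$u_\pm=1\pm y/2,\qquad\phi(x)=\{x_2-k^{-\gamma}\sin(\pi kx_1)\}/4.$$

The assumptions hold with $\Lambda$ independent of $k$. The conditional mean of $Y$ is $(4/13)\operatorname{sign}\phi(x)$.

Apply Theorem 2 with all $\beta_l$ equal to some $\beta'<\gamma/2$. Uniformly in $k$, the posterior concentrates on $m_1\le m^*$, for an integer $m^*\lesssim n^{1/(2\beta'+d+1)}\log n$. Choose $k=4m^*$, and consider any $A$ with $m_1\le m^*$.

Fix $x_2,\dots,x_d$ with $|x_2|\le k^{-\gamma}/2$. As $x_1$ runs through $[-1,1]$, the function $\phi$ goes through $k$ periods. It takes each sign on at least a third of each period.

The conditional mean under $f_A$ has the sign of $\int y(\psi^\top Av)^2d\mu$, which is a polynomial in $x_1$ of degree less than $2m^*=k/2$. This polynomial either vanishes identically or has constant sign on at least half of the periods. In both cases the two conditional means differ by at least $4/13$ on at least a sixth of the line.

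At each $x$, the difference of the means is at most twice the Hellinger distance. Integrating over the other covariates gives $d_h^2(f_A,f_{0,n})\gtrsim k^{-\gamma}$. Taking $\beta'$ close enough to $\gamma/2$ completes the proof. □

In this setting, suppose that the pieces have smoothness $\beta$ and the boundaries have smoothness $\gamma$, with $\kappa=1$ and $\Lambda$ large. Theorem 2 applies with every $\beta'\le\beta$ such that $\beta'<\gamma/2$. Together with the two lower bounds, it shows that the worst-case contraction rate is

$$n^{-\beta_*/(2\beta_*+d+1)+o(1)},\qquad\beta_*=\min(\beta,\gamma/2).$$

For $\gamma<2\beta$ this describes the prior. We do not claim that it is the minimax rate.

## 4 Conclusions

The normalization in the squared polynomial model lets it reproduce jumps in the covariates. Under (D1)–(D3) and the boundary condition (4), independent normal coefficients are enough for the posterior to do so with no loss in the rate. With tapered variances that rate is exactly minimax.

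The results are asymptotic, and we have not studied how well posterior simulators explore nearly degenerate polynomials. Jumps in the response receive no special benefit from our argument, since the denominator does not depend on $y$. The precise rate when (4) holds with equality remains open.

## Appendix

### Absolute values of normal series

**Lemma A.1.** *Let $K\ge16$, $q=K/16$ and $\|g\|_\mu=1$. Let $\xi\in\mathbb R^K$ be normal with any mean and covariance $\varsigma^2I_K$, where $\varsigma>0$. Put $\Delta=\big\|\,|\psi^\top\xi|-|\xi|\,g\,\big\|_\mu$. Then $\mathbb E\Delta^{-2q}\le\{C/(K\varsigma^2)\}^q$, with $C$ universal.*

*Proof.* By homogeneity we take $\varsigma=1$. First fix $a\in\mathbb R$ and let $F=|\psi^\top\xi|-ag$.

Put $V=\det[\psi(y_1),\dots,\psi(y_K)]$. By orthonormality, $d\nu=V^2d\mu^{\otimes K}/K!$ is a probability measure, and

$$\|F\|_\mu^{2K}\ge K!\int V^{-2}\prod_iF(y_i)^2\,d\nu.$$

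Jensen's inequality gives

$$\|F\|_\mu^{-K/2}\le(K!)^{-1/4}\int|V|^{1/2}\prod_i|F(y_i)|^{-1/2}\,d\nu.$$

Fix $y_1,\dots,y_K$ with $V\ne0$. Given its predecessors, $\psi(y_i)^\top\xi$ is normal with a standard deviation $\varsigma_i$, and $\prod_i\varsigma_i=|V|$. Its absolute value has a density bounded by $1/\varsigma_i$. So the conditional mean of $|F(y_i)|^{-1/2}$ is at most $C\varsigma_i^{-1/2}$. The factors of $|V|$ cancel, and

$$\mathbb E\|F\|_\mu^{-K/2}\le C^K(K!)^{-1/4}\le(C'/K)^{K/4}.$$

By Markov's inequality, $\mathbb P(\|F\|_\mu\le t\sqrt K)\le(Ct)^{K/2}$ for all $t>0$.

We now replace $a$ by $|\xi|$. Let $0<t\le1$. Since $\mathbb E|\xi-\mathbb E\xi|^{2K}\le(3K)^K$, the event $|\xi-\mathbb E\xi|>\sqrt K/t$ has probability at most $(Ct)^{K/2}$. Outside this event, $|\xi|$ is within $t\sqrt K$ of one of at most $2t^{-2}$ fixed numbers $a$. For that $a$, the inequality $\Delta\le t\sqrt K$ implies $\|F\|_\mu\le2t\sqrt K$. A union bound gives

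$$\mathbb P(\Delta\le t\sqrt K)\le3t^{-2}(Ct)^{K/2}\le(C_1t)^{K/4},$$

where we may take $C_1\ge1$. Integrating this tail gives $\mathbb E\{\sqrt K/(C_1\Delta)\}^{K/8}\le2$, which proves the lemma. □

### A polynomial switch

The product $\mathcal N$ below is a version of the polynomial of Newman (1964). We multiply it by an even polynomial. This preserves the ratio of its values at $t$ and $-t$, and makes it of order one for positive $t$ away from the origin.

**Lemma A.2.** *Fix $\eta\in(0,1)$ and let $L=\lceil\kappa^{-1}\log_2n\rceil$. For large $n$ there is a polynomial $\omega$ of degree at most $n^{2\eta}$, with $0\le\omega\le1$ on $[-1,1]$, such that*

1. *$\omega(-t)\le9^{-L}\omega(t)$ for $2^{-L}\le t\le1$;*
2. *$\omega(t)\ge e^{-L^3}$ for $0\le t\le1$;*
3. *$\omega(t)\ge1/9$ for $n^{-\eta}\le t\le1$.*

*Proof.* Let

$$\mathcal N(t)=\prod_{i=0}^{L-1}(t+2^{-i})^{2L}.$$

If $2^{-L}\le t\le1$, then $2^{-i-1}\le t\le2^{-i}$ for some $0\le i<L$. For this $i$, the ratio $|2^{-i}-t|/(2^{-i}+t)$ is at most $1/3$. The other ratios are at most one. Thus $\mathcal N(-t)\le9^{-L}\mathcal N(t)$.

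Let $\delta=n^{-\eta}/L$ and $F(t)=1/\mathcal N(\sqrt{t^2+\delta^2})$. In the strip $|\operatorname{Im}t|<\delta$, the principal square root is analytic and has positive real part. So $F$ is analytic and even there, with $|F|\le1/\mathcal N(0)\le2^{L^3}$. On $[-1,1]$ we have $F\ge3^{-2L^2}$.

The strip contains the Bernstein ellipse with parameter $1+\delta$. The Chebyshev truncation $F_k$ of degree $k$ is even, and it satisfies

$$\|F-F_k\|_\infty\le2^{L^3+1}\delta^{-1}(1+\delta)^{-k}$$

on $[-1,1]$ (Trefethen 2013, Theorem 8.2). Take $k=\lceil L^4/\delta\rceil$, so that $(1+\delta)^{-k}\le2^{-L^4}$. For large $n$ this gives $F/2\le F_k\le3F/2$.

Define $\omega=\frac23\mathcal NF_k$. Its degree is at most $2L^2+k\le n^{2\eta}$. Property 1 holds because $F_k$ is even and positive. Moreover,

$$0\le\tfrac13\mathcal NF\le\omega\le\mathcal NF\le1,$$

where the last inequality follows from $|t+2^{-i}|\le\sqrt{t^2+\delta^2}+2^{-i}$.

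For $0\le t\le1$ we have $\mathcal NF\ge2^{-L^3}3^{-2L^2}$, which gives property 2 for large $n$. For $t\ge L\delta=n^{-\eta}$, each of the $2L^2$ ratios that make up $\mathcal NF$ is at least $t/\sqrt{t^2+\delta^2}$. Hence $\mathcal NF\ge(1+L^{-2})^{-L^2}\ge1/e$, which gives property 3. □

### Polynomials on thin sets

The next lemma is an elementary form of the dimension count for band-limited functions of Landau and Pollak (1962).

**Lemma A.3.** *Let $a\le\min_{l\ge1}m_l$ be a positive integer. Divide $[0,\pi]^d$ into $a^d$ equal cubes, and call their images under $x_l=\cos\theta_l$ cells. Suppose that $S$ is covered by $\vartheta a^d$ cells. Then all but at most $10^d\vartheta N$ eigenvalues of $\int_Svv^\top d\mu_x$ are bounded by $CN^24^{-k_*}$, where $k_*=\min_{l\ge1}m_l/a$.*

*Proof.* Let $k_l=\lceil9m_l/a\rceil\le10m_l/a$. For $j<m_l$, the function $P_j(\cos\theta)/\sqrt{2j+1}$ is a trigonometric polynomial of degree less than $m_l$, bounded by one. By Bernstein's inequality its $k$th derivative is bounded by $m_l^k$. On an interval of length $\pi/a$, its Taylor polynomial of degree $k_l-1$ at the midpoint therefore has error at most

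$$\frac{(\pi m_l/2a)^{k_l}}{k_l!}\le\Big(\frac{e\pi m_l}{2ak_l}\Big)^{k_l}\le2^{-k_l}.$$

Take products over the coordinates. On each cell, $v$ is then within $CN2^{-k_*}$ of a vector-valued polynomial in $\theta$ with $\prod_lk_l\le10^dN/a^d$ vector coefficients.

The coefficients from all the covering cells span a subspace of $\mathbb R^N$ of dimension at most $10^d\vartheta N$. A unit vector $h$ orthogonal to this subspace satisfies $|h^\top v|\le CN2^{-k_*}$ on $S$. The Courant–Fischer theorem gives the result. □

### Majorants of lower degree

**Lemma A.4.** *Let $a,k_0,\dots,k_d$ be positive integers, and let $g$ be a polynomial of degree less than $ak_l$ in each $z_l$. There is a polynomial $g^*$ of degree less than $2k_l$ in each $z_l$ such that $g^*\ge|g|$ on $[-1,1]^{d+1}$ and $\|g^*\|_2\le Ca^{2(d+1)}\|g\|_2$.*

*Proof.* Substitute $z_l=\cos\theta_l$, with $\theta_l\in[-\pi,\pi]$. Up to a constant, $\mu$ becomes $W(\theta)d\theta$, where $W=|\sin\theta|$ or $W=1$. Define

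$$F_k(\theta)=k\Big(\frac1{k^3}\sum_{j=1}^k\frac{\sin^2(j\theta/2)}{\sin^2(\theta/2)}\Big)^2.$$

This is an even trigonometric polynomial of degree less than $2k$, and $F_k(\theta)\asymp k(1+k|\theta|)^{-4}$. Indeed, the $j$th summand is of order $j^2$ when $|\theta|\le\pi/k$. For the other values of $\theta$, the sum $\sum_j\sin^2(j\theta/2)$ lies between $k/4$ and $k$.

A smooth cutoff of the Fourier series gives a convolution kernel that reproduces trigonometric polynomials of degree at most $ak$. Summation by parts bounds this kernel by $Cak(1+ak|\theta|)^{-4}\le C'aF_k(\theta)$. With $F=\prod_lF_{k_l}(\theta_l)$, it follows that

$$|g|\le g^*:=Ca^{d+1}\,F*|g|.$$

The function $g^*$ is even in each $\theta_l$, so it is a polynomial in $z$ of the required degrees.

Since $W$ is Lipschitz, $F_k*W\lesssim W+1/k$. By Cauchy–Schwarz and Fubini,

$$\|g^*\|_2^2\lesssim a^{2(d+1)}\int g^2\prod_l\{W(\theta_l)+1/k_l\}\,d\theta.$$

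A univariate trigonometric polynomial $h$ of degree less than $ak$ satisfies $\|h\|_\infty^2\le ak\int h^2$. For small $c$, the set $\{W\le c/(ak)\}$ therefore carries at most half of $\int h^2$. Hence $\int h^2\lesssim ak\int h^2W$, and so $\int h^2(W+1/k)\lesssim a\int h^2W$. Applying this in each variable gives $\|g^*\|_2^2\lesssim a^{3(d+1)}\|g\|_2^2$. □

### A bound for the log likelihood ratio

**Lemma A.5.** *Let $u,\rho\in\mathbb R$ and $b,\varsigma>0$. Let $t=u+\rho+\zeta b+\varsigma\xi$, where $\zeta$ is uniform on $[0,1]$ and $\xi$ is an independent standard normal variable. Then*

$$\mathbb E\Psi(u,t)\le C\{\Phi(\rho,b)+b^2+\varsigma^2\},$$

*with $C$ universal.*

*Proof.* The case $u=0$ is immediate. Otherwise, considering separately $t/u\ge1/4$ and $t/u<1/4$ gives

$$\Psi(u,t)\le C(t-u)^2+2u^2\log^+\frac{|u|}{4|t|}.$$

The first term has mean at most $C(\rho^2+b^2+\varsigma^2)$. For the second term we distinguish two cases.

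Suppose that $|u|\ge2(|\rho|+b)$. Given $\zeta$, the mean of $t$ is at least $|u|/2$ in absolute value. On $\{|t|\le|u|/4\}$, the density of $t$ is then at most $\varsigma^{-1}e^{-u^2/(32\varsigma^2)}\le C\varsigma^2/|u|^3$. The logarithm integrates to $|u|/2$ over that interval. So the second term has mean at most $C\varsigma^2$.

Suppose instead that $|u|<2(|\rho|+b)$. The density of $t$ is at most $1/b$, so

$$\mathbb E\log^+\frac{|u|}{4|t|}\le\log^+\frac{|u|}{4b}+\mathbb E\log^+\frac b{|t|}\le\log^+\frac{|\rho|}b+2.$$

Since $u^2\le8(\rho^2+b^2)$, the second term has mean at most $C\{\Phi(\rho,b)+b^2\}$. □
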